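\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\Bsg}{\mathcal{B}_{\rm sg}}
\newcommand{\Btwo}{\mathcal{B}_2}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Compound estimation in high-dimensional linear regression:\\
Sharp sub-linear sample complexity without a prior}
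\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning the empirical distribution of a \emph{fixed} coefficient vector $\beta\in\R^p$ from $n\le p$ observations of a linear model whose design has an unknown, well-conditioned covariance. When the coefficients are independent draws from a subgaussian prior, Fan, Shen, Wang and Wu found the sample complexity to be $p^{1-o(1)}$. We prove that a sub-linear sample is enough without any prior, but that the threshold is strictly higher.

A subgaussian coefficient distribution can be learned if and only if $n\ge p\exp(-(\log p)^{o(1)})$. Its moments become learnable two at a time: the first $k\ge 3$ moments have sample complexity $p\exp(-(\log p)^{1/\lceil k/2\rceil+o(1)})$. The estimator takes one pass over the data and needs neither Gaussianity nor a correctly specified linear model. With no tail condition on $\beta$, the threshold is $n\ge p/(\log p)^{o(1)}$. In that case, for $n/p\to\delta\in(0,1)$, the minimax Wasserstein risk is $(\log p)^{-\omega/2+o(1)}$, where $\omega$ is an explicit harmonic measure determined by $\delta$ and the condition number.
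\end{abstract}

\tableofcontents

\section{Introduction}

Robbins gave large-scale inference two formulations \cite{Rob51,Rob56}. In the \emph{empirical Bayes} formulation, the unknown parameters are independent draws from a prior. In the \emph{compound} formulation, they are arbitrary fixed numbers, and their empirical distribution takes the place of the prior. For learning this distribution in the Gaussian sequence model the distinction matters little, since the same deconvolution estimators serve in both cases. We show that in linear regression it changes the sample complexity.

We observe $n\le p$ independent copies of $(x,y)\in\R^p\times\R$, where
\begin{equation}\label{eq:model}
y=\frac{x^\top\beta}{\sqrt p}+\varepsilon,\qquad x\sim\N(0,\Sigma),\qquad \kappa^{-1}I\preceq\Sigma\preceq I,
\end{equation}
and $\varepsilon\sim\N(0,\sigma^2)$ is independent of $x$, with $\sigma\le1$. The constant $\kappa>1$ is fixed, while $\beta$, $\Sigma$ and $\sigma$ are unknown. The objects of interest are the coefficient distribution and its moments,
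\[
g_\beta=\frac1p\sum_{j=1}^p\delta_{\beta_j},\qquad m_k(\beta)=\frac1p\sum_{j=1}^p\beta_j^k .
\]
We consider the two classes
\[
\Bsg=\Big\{\beta:\frac1p\sum_j e^{\beta_j^2}\le e\Big\}\quad\subset\quad\Btwo=\{\beta:\|\beta\|^2\le p\}.
\]
The first says that $g_\beta$ is subgaussian. The second only bounds the signal-to-noise ratio. Neither imposes sparsity.

Fan, Shen, Wang and Wu \cite{FSWW26} recently showed that if the $\beta_j$ are i.i.d.\ from a subgaussian prior, independently of the design, then the prior can be learned exactly when $n\ge p^{1-o(1)}$. This includes sample sizes at which the coefficients themselves cannot be estimated. The independence is essential to their estimating equations, and it is a substantive restriction. In genetics, where $g_\beta$ is the distribution of effect sizes and $\Sigma$ describes linkage disequilibrium, effect sizes depend on linkage, and this biases random-effects estimators \cite{SHJB12,Gaz17}. The discussion in \cite[Section 5]{FSWW26} points out that a fixed $\beta$ makes even the second moment cost $p^{1-o(1)}$ samples. This raises the following question:
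\begin{quote}
\em Can the distribution of an arbitrary coefficient vector be learned from a sub-linear sample, and if so, what is the price of giving up the prior?
\end{quote}
Since the whole prior and the second moment of a fixed vector both cost $p^{1-o(1)}$, one might expect the same answer here. That is not the case. Our results are as follows.
\begin{enumerate}
\item We construct a one-pass estimator of $m_k(\beta)$ that is consistent on $\Bsg$ when $\log(p/n)$ is slightly below $(\log p)^{1/\lceil k/2\rceil}$ (Theorem \ref{thm:moment}). It requires only fourth moments of $(x,y)$, and it applies to the least squares coefficients when the linear model is misspecified.

\item We show that the exponent $1/\lceil k/2\rceil$ is optimal (Theorem \ref{thm:lb}). Consequently $g_\beta$ can be learned on $\Bsg$ if and only if $n\ge p\exp(-(\log p)^{o(1)})$. This separates Robbins's two formulations. At $n=p\exp(-(\log p)^{2/3})$, for example, an i.i.d.\ prior can be learned completely, whereas the third moment of a fixed vector cannot be estimated.

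\item On $\Btwo$, we show that the threshold is $n\ge p/(\log p)^{o(1)}$, and we find the exact exponent of the minimax risk when $n/p\to\delta\in(0,1)$ (Theorems \ref{thm:notail} and \ref{thm:lb-notail}).
\end{enumerate}

\begin{center}
\begin{tabular}{lll}
\toprule
Target & I.i.d.\ coefficients \cite{FSWW26} & Fixed coefficients (this paper)\\
\midrule
First $k\ge3$ moments & $p^{1-c(k)}$ suffices & $p\exp(-(\log p)^{1/\lceil k/2\rceil+o(1)})$\\
Subgaussian distribution & $p^{1-o(1)}$ & $p\exp(-(\log p)^{o(1)})$\\
No tail condition & not treated & $p/(\log p)^{o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

\paragraph{Empirical Bayes regression}
Besides the moment method of \cite{FSWW26}, the prior has been estimated by maximum likelihood and its variational approximations \cite{MSS23,FGSW23,LD26}, by P\'olya trees \cite{SW26}, and by reduction to a correlated sequence model \cite{HZ26}. These works model the coefficients as draws from a prior. The closest to ours is \cite{FSWW26}. We take from its Theorem 6 the device of exchanging two moment-matched priors one coordinate at a time.

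\paragraph{Quadratic functionals of a fixed vector}
The signal strength $\beta^\top\Sigma\beta/p$ can be estimated from $n\gg\sqrt p$ samples when $\Sigma$ is known \cite{Dic14}. For unknown $\Sigma$, the sample complexity $p^{1-o(1)}$ is due to Verzelen and Gassiat \cite{VG18} and Kong and Valiant \cite{KV18}. Kong and Valiant approximate $\Sigma^{-1}$ by a polynomial and estimate each monomial without bias, and both of our estimators start from this idea. Such an approximation controls $\beta$ only in $\ell_2$. This suffices for quadratic functionals but not for higher moments, which is the source of the new thresholds.

\paragraph{Polynomial methods and deconvolution}
Learning a histogram before its individual entries is familiar from distribution property estimation \cite{VV11}. Screening coordinates with a pilot sample and constructing moment-matched priors by duality are standard tools \cite{LNS99,CL11,WY20}. The Wasserstein rate for Gaussian deconvolution from $p$ observations, under moment conditions, is $(\log p)^{-1/2}$ \cite{DM13}. Harmonic measure classically governs the stability of analytic continuation (see \cite{Tre20}), and complex analysis yields minimax exponents in population recovery \cite{PSW17}. The extremal functions we use are of the classical Chebyshev--Zolotarev type.

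\subsection{Notations}
We write $A=I-\Sigma$, $a=1-1/\kappa$ and $\gamma=\Sigma\beta$, so that $0\preceq A\preceq aI$. For $v\in\R^p$, let $\avg{v}=p^{-1}\sum_jv_j$; products and powers of vectors are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the total variation norm of a signed measure. Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants $c,C$ may depend on fixed quantities such as $\kappa$ and $k$.

Let $W_1$ be the 1-Wasserstein distance. The minimax risks in model \eqref{eq:model} are
\[
\Risk(\mathcal B)=\inf_{\hat g}\sup_{\beta\in\mathcal B,\,\Sigma,\,\sigma}\E W_1(\hat g,g_\beta),\qquad
\Risk_k=\inf_{\hat m}\sup_{\beta\in\Bsg,\,\Sigma,\,\sigma}\E\Big[1\wedge\max_{l\le k}|\hat m_l-m_l(\beta)|\Big].
\]
The condition $n\ge p\exp(-(\log p)^{o(1)})$ means that, for every $\epsilon>0$, eventually $\log(p/n)\le(\log p)^\epsilon$. The condition $n\ge p/(\log p)^{o(1)}$ is read in the same way.

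\subsection{Organization}
Section \ref{sec:method} gives the estimators and their guarantees. Section \ref{sec:lb} states the lower bounds, and Section \ref{sec:disc} discusses what remains open. The upper and lower bounds are proved in Sections \ref{sec:ubproof} and \ref{sec:lbproof}.

\section{Method of moments for fixed coefficients}\label{sec:method}

\subsection{Construction of moment estimators}

Fix $k\ge1$, let $s=\lceil k/2\rceil$, and set
\begin{equation}\label{eq:tuning}
\ell=\log\frac pn+\log\log p,\quad L_1=\lceil 8k\kappa\log\log p\rceil,\quad L_{i+1}=\lceil 8k\kappa\,\ell L_i\rceil,\quad T_i=e^{2\ell L_i}.
\end{equation}
Divide the sample into $2kL_s$ batches of size $N=\lfloor n/(2kL_s)\rfloor$.

\medskip
\textbf{Step 1: Gradient descent.} A \emph{run of length $L$} starts from $b_0=0$ and uses a fresh batch at each step:
\begin{equation}\label{eq:sgd}
b_{l+1}=b_l+\frac1N\sum_{(x,y)\in\text{batch}}x\,(\sqrt p\,y-x^\top b_l),\qquad l=0,\dots,L-1 .
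\end{equation}
Its output is $b_L$. The iterates diverge, but their mean $\beta-A^L\beta$ converges to $\beta$.

\medskip
\textbf{Step 2: Screened products.} For each $\alpha\in\{1,\dots,k\}$, let $b^{(\alpha)}$ and $\tilde b^{(\alpha)}$ be the outputs of two runs of length $L_{\lceil\alpha/2\rceil}$. All $2k$ runs use disjoint batches. The estimator is
\begin{equation}\label{eq:est}
\hat m_k=\frac1p\sum_{j=1}^p\ \prod_{\alpha=1}^k b^{(\alpha)}_j\,\mathbf 1\big\{|\tilde b^{(\alpha)}_j|\le T_{\lceil\alpha/2\rceil}\big\}.
\end{equation}
It is computed in $O(np)$ operations.

\paragraph{Motivation of the estimator}
The mean of a run approximates $\beta$ in $\ell_2$, but it may have outlying coordinates even when $\beta$ has none. By Cauchy--Schwarz, we can replace two of the $k$ factors in $\avg{\beta^k}$ by this mean. Screening then caps the outliers, but only at a level $T_1$ above the noise of the run. To replace the next two factors, we need an approximation error well below $T_1^{-2}$, and hence a run that is longer by a factor of order $\ell$. After $s$ rounds the noise level is roughly $\exp(\ell^s)$. Averaging over $p$ coordinates removes this noise if $\ell^s\ll\log p$.

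\subsection{Statistical guarantees}

The analysis of \eqref{eq:est} needs much less than \eqref{eq:model}.

\begin{assumption}[Sampling distribution]\label{ass}
The observations are i.i.d., the matrix $\Sigma=\E xx^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$, and for a constant $K_0$ we have $\E y^4\le K_0$ and $\E(\theta^\top x)^4\le K_0$ for all unit vectors $\theta$. The least squares coefficient $\beta=\sqrt p\,\Sigma^{-1}\E[xy]$ lies in $\Bsg$.
\end{assumption}

This allows discrete covariates, binary responses, heteroscedastic noise and nonlinear regression functions.

\begin{theorem}\label{thm:moment}
Fix $k\ge1$, and suppose that $(\log(p/n))^{\lceil k/2\rceil}\log\log p=o(\log p)$. Then for all large $p$, uniformly under Assumption \ref{ass},
\[
\E|\hat m_k-m_k(\beta)|\le\frac{C}{\log p}.
\]
\end{theorem}

\begin{corollary}\label{cor:dist}
If $n\ge p\exp(-(\log p)^{o(1)})$, then there is an estimator $\hat g$ such that $\E W_1(\hat g,g_\beta)\to0$ uniformly under Assumption \ref{ass}.
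\end{corollary}

\subsection{Coefficients without a tail condition}\label{sec:notail}

On $\Btwo$ the higher moments are unbounded, so we estimate the characteristic function instead. We return to model \eqref{eq:model}. Choose a polynomial $q(u)=\sum_{l<L}q_lu^l$ that approximates $1/(1-u)$ on $[0,a]$. With a sufficiently large constant $C_0$, put
\begin{equation}\label{eq:tau}
\Delta=\max_{0\le u\le a}|1-(1-u)q(u)|,\qquad
\tau=C_0\sqrt L\,\Big(1+\sum_{l<L}|q_l|\,(p/n)^{(l+1)/2}\Big).
\end{equation}
Let $K=2L^2$, and form $K+2L$ batches of size $N=\lfloor n/(K+2L)\rfloor$. In batch $b$, let $\hat A_b$ and $\hat\gamma_b$ be the averages of $I-xx^\top$ and $\sqrt p\,xy$.

\medskip
\textbf{Step 1: An unbiased estimate of $q(A)\gamma$.} Let $\hat\gamma^{(l)}$ be the average of $\hat A_{b_1}\cdots\hat A_{b_l}\hat\gamma_{b_0}$ over all tuples of distinct labels $b_0,\dots,b_l\le K$. Set
\[
\hat\beta=\sum_{l<L}q_l\hat\gamma^{(l)}+\xi,
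\]
where $\xi\sim\N(0,I_p)$ is independent noise, added to keep the variances away from zero.

\medskip
\textbf{Step 2: Variances.} From the last $2L$ batches, form plug-in estimates $\hat\Gamma_j\in[0,\tau^2]$ of $\Gamma_j=\Var(\hat\beta_j)$. These are specified in Section \ref{sec:propproof}.

\medskip
\textbf{Step 3: Deconvolution.} Let $T=\sqrt{\log p}/(2\tau)$ and
\[
\hat\psi(t)=\frac1p\sum_{j=1}^p\exp\big(\mathrm it\hat\beta_j+t^2\hat\Gamma_j/2\big).
\]
Among distributions with second moment at most $4$, let $\hat g$ minimize, to within $1/p$, the $L^1[-T,T]$ distance between its characteristic function and $\hat\psi$. If $\Delta>1$ or $\tau>\sqrt{\log p}$, take $\hat g=\delta_0$ instead.

\begin{proposition}\label{prop:oracle}
Let $n\ge p/\log p$ and $L=O(\log\log p)$. For all large $p$, uniformly over model \eqref{eq:model} with $\beta\in\Btwo$,
\[
\E W_1(\hat g,g_\beta)\le\Delta+\frac{C\tau}{\sqrt{\log p}}.
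\]
\end{proposition}

The best $q$ solves an extremal problem for analytic functions on the disc of radius $\sqrt{p/n}$. For $\delta\in(0,1)$, define
\begin{equation}\label{eq:omega}
\omega=\omega(\delta,\kappa)=\int_a^1\frac{du}{\sqrt{u(u-a)(1-\delta au)}}\ \bigg/\int_a^{1/\sqrt\delta}\frac{du}{\sqrt{u(u-a)(1-\delta au)}} .
\end{equation}
This is the probability that a planar Brownian motion started at $1$ reaches the circle $|u|=1/\sqrt\delta$ before the segment $[0,a]$. It tends to $1$ as $\delta\uparrow1$, and it is of order $1/\log(1/\delta)$ as $\delta\downarrow0$.

\begin{theorem}\label{thm:notail}
(a) If $n\ge p/(\log p)^{o(1)}$, then $\Risk(\Btwo)\to0$.

(b) If $n/p\to\delta\in(0,1)$, then $\Risk(\Btwo)\le(\log p)^{-\omega/2+o(1)}$.
\end{theorem}

\section{Lower bounds and sharp sample complexity}\label{sec:lb}

We first describe the mechanism. Let $X$ be the $n\times p$ design matrix. The responses depend on $\beta$ only through $X\beta$, so one would like to hide the distinguishing features of $\beta$ in the kernel of $X$. This cannot be done directly, because $\beta$ is chosen before $X$ is drawn. A conjugate prior on $\Sigma$ achieves nearly the same effect.

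Split the design as $X=[X_1,X_2]$, where $X_1$ has $p_1$ columns, and let $S=X_1X_1^\top/p_1$. Attach a rational function $\varphi_j$ to each column of $X_2$. We construct a prior on $(\Sigma,\beta)$ under which the coefficient of that column equals $\varphi_j(0)$, while the response vector, given $X$, is
\[
\frac1{\sqrt p}\sum_j\varphi_j(S)X_2e_j+\text{Gaussian noise}.
\]
Thus the data see $\varphi_j$ only on the spectrum of $S$, which stays away from $0$. Recovering the coefficients becomes a problem of analytic continuation.

Making $\varphi_j$ small on this spectrum inflates the coefficients of $X_1$, so most coordinates can be hidden only to a bounded depth. The remaining visible discrepancy between two hypotheses can be cancelled by rare coordinates that look like outliers in the data but have bounded coefficients. Because they are rare, these coordinates can be hidden more deeply. The cancellation can be repeated, and each round uses up two matched moments. This mirrors the estimator \eqref{eq:est}.

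\begin{theorem}\label{thm:lb}
Fix an integer $s\ge2$. There is $c>0$ such that, for all large $p$, if
\[
\log(p/n)\ge(\log p)^{1/s}\log\log p,
\]
then $\Risk_{2s-1}\ge c$ and $\Risk(\Bsg)\ge c$. The first bound holds already for estimating $m_{2s-1}(\beta)$ alone.
\end{theorem}

\begin{theorem}\label{thm:lb-notail}
(a) If $n\le p/(\log p)^\epsilon$ for a fixed $\epsilon>0$, then $\liminf\Risk(\Btwo)>0$.

(b) If $n/p\to\delta\in(0,1)$, then $\Risk(\Btwo)\ge(\log p)^{-\omega/2-o(1)}$.
\end{theorem}

Both theorems hold even if $\sigma=1$ is known. Combining them with Section \ref{sec:method}, along subsequences where necessary, gives our main conclusion.

\begin{corollary}\label{cor:main}
For every fixed $\kappa>1$, the following hold in model \eqref{eq:model}.
\begin{enumerate}
\item $\Risk(\Bsg)\to0$ if and only if $n\ge p\exp(-(\log p)^{o(1)})$.
\item Let $\log(p/n)=(\log p)^{\alpha+o(1)}$, where $\alpha\in(0,1)$ and $1/\alpha$ is not an integer. Then $\Risk_k\to0$ if and only if $k\le2\lfloor1/\alpha\rfloor$.
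\item $\Risk(\Btwo)\to0$ if and only if $n\ge p/(\log p)^{o(1)}$.
\item If $n/p\to\delta\in(0,1)$, then $\Risk(\Btwo)=(\log p)^{-\omega(\delta,\kappa)/2+o(1)}$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

\paragraph{The role of the unknown covariance}
The new thresholds arise only when $\beta$ is fixed and $\Sigma$ is unknown. If $\Sigma$ is known, then $\sqrt p\,\Sigma^{-1}$ times the average of $xy$ is unbiased for $\beta$ and has covariance $O(p/n)I$. The variance calculation \eqref{eq:var} below, without screening, then gives consistency for every moment on $\Bsg$ at $n=p^{1-o(1)}$. If instead $\beta$ is i.i.d., then \cite{FSWW26} applies without knowledge of $\Sigma$. The additional samples therefore pay for possible alignment between the coefficients and the covariance.

\paragraph{What is not settled}
Theorems \ref{thm:moment} and \ref{thm:lb} locate the critical value of $\log(p/n)$ only up to a power of $\log\log p$. We have not determined the minimax rate on $\Bsg$ above the threshold. Theorem \ref{thm:notail} is proved only for Gaussian data. Finally, the results are asymptotic, and the estimators have not been tuned for practical dimensions.

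\section{Proofs of upper bounds}\label{sec:ubproof}

\subsection{Proof of Theorem \ref{thm:moment}}

\begin{lemma}\label{lem:sgd}
Under Assumption \ref{ass}, the iteration \eqref{eq:sgd} satisfies
\[
\E b_L=\beta-A^L\beta,\qquad \|\Cov(b_L)\|\le2(1+2K_0p/N)^L.
\]
\end{lemma}

\begin{proof}
The identity $\E[b_{l+1}\mid b_l]=Ab_l+\Sigma\beta$ gives the mean, and so $\|\E b_l\|^2\le p$. For a unit vector $\theta$, Cauchy--Schwarz gives
\[
\Var(\theta^\top b_{l+1}\mid b_l)\le\frac1N\E\big[(\theta^\top x)^2(\sqrt p\,y-x^\top b_l)^2\,\big|\,b_l\big]\le\frac{2K_0}N(p+\|b_l\|^2).
\]
Hence $c_l=\|\Cov(b_l)\|$ obeys $c_{l+1}\le c_l+2K_0(p/N)(2+c_l)$. Since $c_0=0$, the claim follows.
\end{proof}

The hypothesis of the theorem and \eqref{eq:tuning} give $\ell L_s=O(\ell^s\log\log p)=o(\log p)$. Thus $T_s=p^{o(1)}$ and $L_s\le\log p$. By Lemma \ref{lem:sgd}, for large $p$ a run of length $L_i$ has covariance at most $T_iI$. Write
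\[
v^{(\alpha)}=\E b^{(\alpha)},\qquad \chi^{(\alpha)}_j=\mathbf 1\{|\tilde b^{(\alpha)}_j|\le T_{\lceil\alpha/2\rceil}\},\qquad Q^{(\alpha)}=\chi^{(\alpha)}v^{(\alpha)} .
\]
The conditional mean of $\hat m_k$ given the indicators is $\avg{\prod_\alpha Q^{(\alpha)}}$.

\paragraph{One factor}
Fix $\alpha$, let $i=\lceil\alpha/2\rceil$, and drop the superscript. If $|v_j|>2T_i$, Chebyshev's inequality gives $\E\chi_j\le4T_i/v_j^2$. Therefore
\begin{equation}\label{eq:cap}
\E Q_j^2\le4T_i^2\qquad\text{for every }j .
\end{equation}
Markov's inequality gives $\E\avg{1-\chi}\le(1+T_i)/T_i^2$. As $\avg{\beta^4}\le C$ and $\ell\to\infty$, it follows that
\begin{equation}\label{eq:l2}
\E\avg{(Q-\beta)^2}\le\avg{(v-\beta)^2}+\E\avg{(1-\chi)\beta^2}\le a^{2L_i}+CT_i^{-1/2}\le Ca^{2L_i}.
\end{equation}

\paragraph{Bias}
Let $P_i$ be the product of the $k_i\in\{1,2\}$ vectors $Q^{(\alpha)}$ with $\lceil\alpha/2\rceil=i$. The $P_i$ are independent. By \eqref{eq:cap}, \eqref{eq:l2} and Cauchy--Schwarz,
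\[
\max_j\E|P_{i,j}|\le4T_i^2,\qquad \E\avg{|P_i-\beta^{k_i}|}\le Ca^{L_i}.
\]
Now use the telescoping identity
\[
\prod_{i\le s}P_i-\beta^k=\sum_{i\le s}\Big(\prod_{i'<i}P_{i'}\Big)(P_i-\beta^{k_i})\,\beta^{k_{i+1}+\dots+k_s}.
\]
We have $\beta_j^2\le1+\log p$ and $a\le e^{-1/\kappa}$. By \eqref{eq:tuning}, $\prod_{i'<i}T_{i'}^2\le e^{L_i/(2\kappa)}$. Hence
\[
\E\Big|\Big\langle\prod_\alpha Q^{(\alpha)}\Big\rangle-m_k(\beta)\Big|\le C(\log p)^{k/2}\sum_{i\le s}e^{-L_i/(2\kappa)}\le\frac C{\log p}.
\]

\paragraph{Variance}
Condition on the indicators, and write each $b^{(\alpha)}$ as its mean plus a centered term. Expanding the product gives one term for each set $B\subset\{1,\dots,k\}$ of centered factors, and these terms are uncorrelated. The product of the centered factors in $B$ has as covariance the Hadamard product of their covariances, whose norm is at most $T_s^{|B|}$. So, by \eqref{eq:cap},
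\begin{equation}\label{eq:var}
\E\Var(\hat m_k\mid\chi)\le\frac1p\sum_{B\ne\emptyset}T_s^{|B|}\,\E\Big\langle\prod_{\alpha\notin B}(Q^{(\alpha)})^2\Big\rangle\le\frac{CT_s^{2k}}p=p^{-1+o(1)}.
\end{equation}
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:dist}}
The set $\mathcal G=\{g:\int e^{b^2}g(db)\le e\}$ is compact in $W_1$. The moments are continuous on $\mathcal G$ and separate its points. Hence for each $\eta>0$ there are $k$ and $\eta'>0$ such that two members of $\mathcal G$ whose first $k$ moments agree to within $\eta'$ are at distance at most $\eta$.

The hypothesis of Theorem \ref{thm:moment} holds for every fixed $k$. Let $\hat g$ minimize $\max_{l\le k}|\int b^l\,dg-\hat m_l|$ over $\mathcal G$. Its worst-case risk is at most $\eta+o(1)$. Letting $\eta\to0$ sufficiently slowly proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:oracle}}\label{sec:propproof}

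Since $W_1(\delta_0,g_\beta)\le1$, we may assume $\Delta\le1$ and $\tau\le\sqrt{\log p}$. Then $\sum_l|q_l|$, $e^{O(L^2)}$ and $(p/N)^{O(L)}$ are all $p^{o(1)}$. The mean of $\hat\beta$ is $v=q(A)(I-A)\beta$, so
\begin{equation}\label{eq:bias}
W_1(g_v,g_\beta)\le\|v-\beta\|/\sqrt p\le\Delta,\qquad\avg{v^2}\le4 .
\end{equation}
Let $\bar\Sigma$ be the covariance matrix of $(x,y)$. It satisfies $\|\bar\Sigma\|\le3$.

\paragraph{Size of the variances}
Write $\hat A_b=A+E_b$ and $\hat\gamma_b=\gamma+\zeta_b$. Then
\[
\hat\gamma^{(l)}-A^l\gamma=\sum_{m=1}^lF_m+\sum_{m=0}^lF_m',
\]
where $F_m$ is the average, over distinct batch labels, of
\begin{equation}\label{eq:word}
\sum_{d_0+\dots+d_m=l-m}A^{d_0}E_{b_1}A^{d_1}\cdots E_{b_m}A^{d_m}\gamma ,
\end{equation}
and $F_m'$ is defined likewise with $\zeta_{b_0}$ in place of $\gamma$. Call each product a \emph{word}. The noise factors $-E_b$ and $\zeta_b/\sqrt p$ are blocks of a centered sample covariance matrix, whose entries $(i,j)$ and $(i',j')$ have covariance
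\begin{equation}\label{eq:wick}
(\bar\Sigma_{ii'}\bar\Sigma_{jj'}+\bar\Sigma_{ij'}\bar\Sigma_{ji'})/N .
\end{equation}
Two words are uncorrelated unless their noise factors use the same set of batches.

Suppose they do use the same set, of size $d$. The labels pair the noise factors of the two words, and \eqref{eq:wick} joins the two indices of each factor to those of its partner in one of two ways. Within each word, consecutive noise factors are connected by $d-1$ \emph{links}, which are powers of $A$. Each choice of joins therefore produces a diagram consisting of two paths, connecting the four ends of the words, and some number $c$ of cycles. Its contribution to the covariance of the $j$th coordinates is
\begin{equation}\label{eq:diagram}
\pm\,pN^{-d}\prod_{\text{cycles}}\Tr(\cdots)\prod_{\text{paths}}\theta^\top(\cdots)\theta',\qquad\theta,\theta'\in\{e_j,e_{p+1}\}.
\end{equation}
Each $(\cdots)$ is a product of at most $2L$ matrices of norm at most $3$, each a known affine function of $\bar\Sigma$. In particular, \eqref{eq:diagram} is at most $p^{c+1-d+o(1)}$ in absolute value.

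Every cycle contains a link from each word, so $c\le d-1$. The diagrams with $c<d-1$ contribute $p^{-1+o(1)}$ in total. If $c=d-1$, then every cycle has exactly one link from each word, and ends are joined directly to ends. Following the cycles from the left end shows that the words are then aligned factor by factor, either in the same order or in reverse order. In reverse order, each path is the $j$th coordinate of a vector of bounded norm that does not depend on $j$. These contributions therefore have absolute value $p^{-1+o(1)}$ on average over $j$.

It remains to sum the diagrams aligned in the same order. Use an eigenbasis of $A$, with eigenvalues $u_i$, and put $\rho_i=1-u_i\in[1/\kappa,1]$. Let $\theta_i$ and $\gamma_i$ denote the coordinates of $e_j$ and $\gamma$ in this basis. Let $h_d$ be the complete homogeneous symmetric polynomial of degree $d$, and let $(K)_m$ be the falling factorial. The contribution to $\Var(F_{m,j})$ is
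\begin{equation}\label{eq:main}
\frac1{(K)_mN^m}\sum_{i_0,\dots,i_m}\theta_{i_0}^2\,\rho_{i_0}\rho_{i_1}^2\cdots\rho_{i_{m-1}}^2\rho_{i_m}\,\gamma_{i_m}^2\,h_{l-m}(u_{i_0},\dots,u_{i_m})^2 .
\end{equation}
For any $t_0,\dots,t_l\in[0,1]$, Newton's interpolation formula for $z^l$, evaluated at $z=1$, reads
\[
\sum_{m=0}^lh_{l-m}(t_0,\dots,t_m)\prod_{i<m}(1-t_i)=1 .
\]
All its terms are nonnegative, so each is at most $1$. Moreover, $(K)_mN^m\ge cn^m$ for $m\le L$, because $K=2L^2$. Hence \eqref{eq:main} is at most $C(p/n)^m$. For $F'_m$, the last factor contributes $p\rho_{i_m}\E y^2/N$ in place of $\gamma_{i_m}^2$, and the same argument gives $C(p/n)^{m+1}$.

The $F_m$ are mutually uncorrelated, and so are the $F'_m$. By Markov's inequality, all but a fraction $p^{-1+o(1)}$ of the coordinates therefore satisfy $\Var(\hat\gamma_j^{(l)})\le CL(p/n)^{l+1}$ for every $l<L$. Call these coordinates \emph{good}. For them, the triangle inequality gives $\Gamma_j\le\tau^2$ when $C_0$ is large enough.

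\paragraph{Gaussian approximation}
Write the $n\times(p+1)$ data matrix as $G\bar\Sigma^{1/2}$, with $G$ standard Gaussian, and let $W=C(\|G\|^2+p)/N$. Consider $\hat A_b$, $\hat\gamma_b/\sqrt p$ and the batch covariance matrices as functions of $G$, with the Frobenius norm on $G$ and the operator norm on the values. These functions are bounded by $W$, their first derivatives by $W/\sqrt p$, and their second derivatives by $W/p$. Also $\E W^{O(L)}=p^{o(1)}$. The product rule gives
\begin{equation}\label{eq:deriv}
\E\|\nabla\hat\beta\|^4\le p^{o(1)},\qquad \max_j\E\|\nabla^2\hat\beta_j\|^4\le p^{-2+o(1)},
\end{equation}
where derivatives are taken in $(G,\xi)$.

The second-order Poincar\'e inequality \cite[Theorem 2.2]{Cha09} states that a $C^2$ function $F$ of a standard Gaussian vector, with finite fourth moment, satisfies
\[
\mathrm{TV}\big(F,\N(\E F,\Var F)\big)\le\frac{2\sqrt5}{\Var F}\big(\E\|\nabla F\|^4\;\E\|\nabla^2F\|^4\big)^{1/4}.
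\]
Since $\Gamma_j\ge1$, the law of $\hat\beta_j$ is within $p^{-1/2+o(1)}$ of $\N(v_j,\Gamma_j)$ in total variation.

\paragraph{Estimating the variances}
By \eqref{eq:diagram}, $\Gamma_j$ is a known polynomial of degree at most $L+1$ in the path values and the normalized traces. The absolute values of its coefficients sum to $p^{o(1)}$. A normalized trace is an average of terms $e_i^\top(\cdots)e_i$, which have the same form as path values.

Estimate each such term by replacing the successive occurrences of $\bar\Sigma$ with the sample covariances of distinct batches among the last $2L$. This estimate is unbiased. By the derivative bounds above and the Gaussian Poincar\'e inequality, its variance is $p^{-1+o(1)}$. Clip these estimates to $[-9^L,9^L]$, substitute them into the polynomial, and clip the result to $[0,\tau^2]$. This defines $\hat\Gamma_j$. It is independent of $\hat\beta$, and $\E|\hat\Gamma_j-\Gamma_j|\le p^{-1/2+o(1)}$ for good $j$.

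\paragraph{Deconvolution}
For $|t|\le T$ we have $e^{t^2\hat\Gamma_j/2}\le p^{1/8}$. Given $\hat\Gamma$, the Poincar\'e inequality and \eqref{eq:deriv} bound the standard deviation of $\hat\psi(t)$ by $p^{-3/8+o(1)}$. Its conditional mean is
\[
\frac1p\sum_je^{\mathrm itv_j}e^{t^2(\hat\Gamma_j-\Gamma_j)/2}+O(p^{-3/8+o(1)}).
\]
It follows that $\E|\hat\psi(t)-\avg{e^{\mathrm itv}}|\le p^{-3/8+o(1)}$. Let $\eta$ be the $L^1[-T,T]$ distance between the characteristic functions of $\hat g$ and $g_v$. By \eqref{eq:bias}, $g_v$ is a candidate in Step 3, so $\E\eta\le p^{-1/4}$.

Convolve $\hat g$ and $g_v$ with a probability density whose characteristic function is supported on $[-T,T]$ and whose second moment is at most $C/T^2$. One may take the density proportional to $(\sin(Tb/4)/b)^4$. This moves each distribution by at most $C/T$ in $W_1$. The smoothed densities differ by at most $\eta$ pointwise and have bounded second moments. Test them against a 1-Lipschitz function vanishing at $0$, and split the integral at $|b|=B$. This gives
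\[
W_1(\hat g,g_v)\le C/T+B^2\eta+C/B .
\]
Taking $B=p^{1/20}$ and using \eqref{eq:bias} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:notail}}\label{sec:conformal}

For (a), fix $L$ and take $q(u)=\sum_{l<L}u^l$. Then $\Delta=a^L$ and $\tau=(\log p)^{o(1)}$. Thus $\limsup\Risk(\Btwo)\le a^L$ for every $L$.

For (b), let $R=1/\sqrt\delta$ and $\mathcal D=\{|u|<R\}\setminus[0,a]$. Consider the harmonic function on $\mathcal D$ that equals $0$ on the slit and $1$ on the circle. By reflection, it extends to the complement of $[0,a]\cup[R^2/a,\infty]$ and is constant on both slits. It is therefore a multiple of the real part of the elliptic integral with branch points $0,a,R^2/a,\infty$. So its value at $1$ is the number $\omega$ in \eqref{eq:omega}.

Let $\Phi$ map $\mathcal D$ conformally onto an annulus $\{1<|z|<\varrho\}$, sending the slit to the unit circle, with $\Phi(1)>0$. Then $\Phi(1)=\varrho^\omega$, and $\Phi$ commutes with conjugation. Its boundary values on the two sides of the slit are conjugate numbers of modulus one. Hence, for a positive integer $d$, the function
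\[
H(u)=\frac{\Phi(u)^d+\Phi(u)^{-d}}{\Phi(1)^d+\Phi(1)^{-d}}
\]
extends analytically to the disc. It satisfies $H(1)=1$, $|H|\le2\varrho^{-\omega d}$ on $[0,a]$, and $|H|\le2\varrho^{(1-\omega)d}$ on the disc.

Choose $d$ with $\varrho^d\asymp\sqrt{\log p}$, and write $(1-H(u))/(1-u)=\sum_lq_lu^l$. Cauchy's estimates give
\[
|q_l|R^l\le C(\log p)^{(1-\omega)/2}.
\]
Truncate the series at $L=\lceil C\log\log p\rceil$, with $C$ large enough that the error on $[0,a]$ is at most $1/\log p$. Then $\Delta\le C(\log p)^{-\omega/2}$. Since $\sqrt{p/n}\to R$, we also have $\tau\le(\log p)^{(1-\omega)/2+o(1)}$. Proposition \ref{prop:oracle} gives the result. \qed

\section{Proofs of lower bounds}\label{sec:lbproof}

The minimax risks are nonincreasing in $n$, so we may assume $\sqrt p\le n\le p$. We take $\sigma=1$.

\subsection{A conjugate prior for the design covariance}

Write $p=p_1+p_2$ with $p^{2/3}\le p_2\le p/2$. Correspondingly, write $X=[X_1,X_2]$ and $S=X_1X_1^\top/p_1$. Fix $r\le\log p$ and positive numbers $\lambda_l,\mu_l$ for $1\le l\le r$, with $\max_l\lambda_l=O(1)$. Let $e_1,\dots,e_{p_2}$ be the standard basis of $\R^{p_2}$, and put $e_0=0$. For vectors $z_{lj}\in\R^{p_1}$, $1\le l\le r$, $0\le j\le p_2$, define
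\[
v_{lj}=(z_{lj},\mu_le_j)\in\R^p,\qquad\Sigma^{-1}=I+VV^\top ,
\]
where $V$ is the matrix with columns $v_{lj}$. Give $Z=(z_{lj})$ and $X$ the joint density proportional to
\begin{equation}\label{eq:joint}
\exp\Big(-\frac12\Tr(X\Sigma^{-1}X^\top)-\sum_{l,j}\frac{p_1\|z_{lj}\|^2}{2\lambda_l}\Big).
\end{equation}
Given $Z$, the rows of $X$ are i.i.d.\ $\N(0,\Sigma)$, and $\Sigma\preceq I$. The marginal law of $Z$ is thus a legitimate prior. Given $X$, the $z_{lj}$ are independent, with
\begin{equation}\label{eq:post}
z_{lj}\sim\N\Big(-\frac{\lambda_l\mu_l}{p_1}X_1^\top(I+\lambda_lS)^{-1}X_2e_j,\ \Xi_l\Big),\qquad
\Xi_l=\frac{\lambda_l}{p_1}\Big(I+\frac{\lambda_l}{p_1}X_1^\top X_1\Big)^{-1}.
\end{equation}
Consequently, given $X$,
\begin{equation}\label{eq:resid}
Xv_{lj}\sim\N\big(\mu_l(I+\lambda_lS)^{-1}X_2e_j,\ \lambda_lS(I+\lambda_lS)^{-1}\big).
\end{equation}

A \emph{profile} is a vector $w=(w_0,\dots,w_r)\in\R^{r+1}$. We identify it with the function
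\[
\varphi(h)=w_0+\sum_{l=1}^r\frac{\mu_lw_l}{1+\lambda_lh},\qquad\text{and write}\quad\|\varphi\|_*=\|w\|.
\]
A \emph{configuration} is a choice of $p_2$, $r$, $(\lambda_l)$, $(\mu_l)$ and a deterministic interval $J\subset[0,\infty)$. It is \emph{admissible} if, w.h.p., $\|V\|^2\le\kappa-1$ and the spectrum of $S$ lies in $J$.

\begin{lemma}\label{lem:config}
(a) Let $n=o(p)$. There is an admissible configuration with $p_2=\lfloor p/2\rfloor$ that has, for every positive integer $L\le\log p$, a profile $\phi$ with
\[
\phi(0)=1,\qquad\sup_J|\phi|\le(n/p)^{L/3},\qquad\|\phi\|_*\le(2L)^{CL}.
\]

(b) Let $n/p\to\delta\in(0,1)$, fix $\omega'>\omega$, and let $(\log p)^{-3}\le t\le1$. There are an admissible configuration with $p_2/p=(\log p)^{-o(1)}$ and a profile $\phi$ with
\[
\phi(0)\ge ct^{\omega'},\qquad\sup_J|\phi|\le t,\qquad\|\phi\|_*\le(\log p)^{o(1)}.
\]
\end{lemma}

\begin{proof}
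We use a standard consequence of Bernstein's inequality and a net argument. If a $d\times d'$ matrix $G$, with $d'\le2d$, has independent centered Gaussian columns with covariances at most $I/d$, then
\begin{equation}\label{eq:gram}
\|G^\top G-\E G^\top G\|\le C\sqrt{d'/d}\quad\text{with probability at least }1-2e^{-d'}.
\end{equation}
In particular, $\|X\|\le C\sqrt p$ w.h.p. By \eqref{eq:post}, on this event
\begin{equation}\label{eq:meanV}
\|\E[V\mid X]\|^2\le C\sum_l\mu_l^2 .
\end{equation}
Let $\Sigma_1$ be the upper left $p_1\times p_1$ block of $\Sigma$.

\medskip
\emph{(a) Admissibility.} Take $r=\lfloor\log p\rfloor$ and $\lambda_l=\mu_l^2=c_0/l^2$, where $c_0\le1$. Apply \eqref{eq:gram}, given $X$, to the centered columns belonging to each $l$. Together with \eqref{eq:meanV}, this gives $\|V\|^2\le C\sum_l(\lambda_l+\mu_l^2)$ w.h.p., with $C$ absolute. This is at most $\kappa-1$ if $c_0$ is small.

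Applying \eqref{eq:gram} given $Z$ shows that $\|S-(\Tr\Sigma_1/p_1)I\|\le C\sqrt{n/p}$ w.h.p. To locate $\Tr\Sigma_1$, let $P$ be the projection onto $\ker X_1$, and put
\[
z^0_{lj}=Pz_{lj}+(I-P)z'_{lj},
\]
where the $z'_{lj}\sim\N(0,\lambda_lI/p_1)$ are fresh independent vectors. By \eqref{eq:post}, the $z^0_{lj}$ are independent $\N(0,\lambda_lI/p_1)$. Define $V^0$ and $\Sigma^0$ from them. The matrix $V-V^0$ has rank at most $n$. So $\Sigma-\Sigma^0$ has rank at most $2n$ and norm at most $1$, and $|\Tr\Sigma_1-\Tr\Sigma_1^0|\le2n$.

The map $V^0\mapsto\Tr\Sigma^0_1/p_1$ is $p_1^{-1/2}$-Lipschitz in the Frobenius norm, since $\|\Sigma^0V^0\|\le1/2$. By the Poincar\'e inequality, its variance is at most $p_1^{-2}$. Let $h_0$ be its mean. Then the spectrum of $S$ lies w.h.p.\ in
\[
J=\big[h_0-C\sqrt{n/p},\ h_0+C\sqrt{n/p}\big].
\]
Also $h_0\ge1/(2\kappa)$, because $\Sigma\succeq I/\kappa$ w.h.p.

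\medskip
\emph{(a) The profile.} Take
\[
\phi(h)=\frac{(1-h/h_0)^L}{\prod_{l\le L}(1+\lambda_lh)} .
\]
Then $\phi(0)=1$, and $|\phi|\le(C\sqrt{n/p})^L\le(n/p)^{L/3}$ on $J$ for large $p$. Its partial fraction expansion has
\[
w_0=\prod_{l\le L}\frac{-1}{\lambda_lh_0},\qquad
\mu_lw_l=\frac{(1+1/(\lambda_lh_0))^L}{\prod_{l'\le L,\,l'\ne l}(1-\lambda_{l'}/\lambda_l)}\quad(l\le L).
\]
Since $|1-\lambda_{l'}/\lambda_l|\ge L^{-2}$, we obtain $\|\phi\|_*\le(2L)^{CL}$.

\medskip
\emph{(b) Admissibility.} Fix $a'\in(0,a)$ and $\delta'\in(\delta,1)$. Put
\[
\lambda_*=\frac{a'}{(1-a')(1-\delta a')},\qquad J=\big[(1-\sqrt{\delta'})^2,(1+\sqrt{\delta'})^2\big].
\]
Take $r=\lceil(\log\log p)^2\rceil$, $p_2=\lfloor p/r^2\rfloor$ and $\mu_l=1/r$. Let $\lambda_1,\dots,\lambda_r$ be the zeros of the degree-$r$ Chebyshev polynomial of $[0,\lambda_*]$, so that $\lambda_l\ge c/r^2$.

The matrix $V$ has $o(p)$ columns, so $I-\Sigma_1$ is positive semidefinite of rank $o(p)$. Hence $X_1$ differs from a standard Gaussian matrix by a matrix of rank $o(p)$. Moreover, $X_1X_1^\top$ lies, in the semidefinite order, between Wishart matrices with $p_1-o(p)$ and $p_1$ degrees of freedom. The normalized extreme eigenvalues of these converge to $(1\pm\sqrt\delta)^2$, so the spectrum of $S$ lies in $J$ w.h.p. By the Marchenko--Pastur law (see \cite{BS10} for both facts),
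\[
\frac1{p_1}\Tr\Big(I+\frac{\lambda_*}{p_1}X_1^\top X_1\Big)^{-1}\to\vartheta\quad\text{in probability},
\]
where $\vartheta$ is the positive solution of $\vartheta+\delta\lambda_*\vartheta/(1+\lambda_*\vartheta)=1$. This solution is $\vartheta=1-\delta a'$. Since $\Tr\Xi_l$ increases with $\lambda_l$, the bounds \eqref{eq:gram} and \eqref{eq:meanV} give, w.h.p.,
\[
\|V\|^2\le\lambda_*\vartheta+o(1)=\frac{a'}{1-a'}+o(1)<\kappa-1 .
\]

\medskip
\emph{(b) The profile.} Let $\mathcal D'$ be the Riemann sphere with $[-\infty,-1/\lambda_*]$ and $J$ removed. When $a'=a$ and $\delta'=\delta$, the map
\[
u\mapsto1+\delta-\delta u-1/u
\]
sends the domain $\mathcal D$ of Section \ref{sec:conformal} conformally onto $\mathcal D'$. It sends the circle to $J$ and the point $1$ to $0$. The harmonic measure of $J$ at $0$ is a ratio of elliptic integrals, continuous in the endpoints. We can therefore choose $a'<a$ and $\delta'>\delta$ so that it is at most $\omega'$.

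Let $\Psi$ map $\mathcal D'$ conformally onto $\{1<|z|<\varrho\}$, sending $J$ to the outer circle, with $\Psi(0)>0$. Then $\Psi(0)\le\varrho^{\omega'}$. Let $d$ be the least integer with $2\varrho^{-d}\le t/2$. As in Section \ref{sec:conformal}, the function
\[
f=\Psi^{-d}+\varrho^{-2d}\Psi^d
\]
extends analytically across $J$. It satisfies $|f|\le t/2$ on $J$, $|f|\le2$ everywhere, and $f(0)\ge ct^{\omega'}$.

In the variable $-1/h$, the function $f$ is bounded and analytic off $[0,\lambda_*]$. Cauchy's formula, with the contour shrunk to this segment, gives
\[
f(h)=f(0)+\int_0^{\lambda_*}\frac h{1+\lambda h}\,\psi(\lambda)\,d\lambda
\]
for a real function $\psi$ with $|\psi|\le1$. Replace the kernel $h/(1+\lambda h)$ by its polynomial interpolant in $\lambda$ at the nodes $\lambda_l$. For $h\in J$ the kernel is analytic and bounded by $8$ on $\operatorname{Re}\lambda>-1/8$. So this changes $f$ on $J$ by at most $Ce^{-cr}\le t/2$. The resulting function is
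\[
\phi(h)=f(0)+\sum_l\frac{c_lh}{1+\lambda_lh}=f(0)+\sum_l\frac{c_l}{\lambda_l}\Big(1-\frac1{1+\lambda_lh}\Big).
\]
The Lebesgue constant of the Chebyshev nodes gives $\sum_l|c_l|\le C\log r$. Thus $\phi$ is a profile with $\phi(0)=f(0)$ and $\|\phi\|_*\le r^C=(\log p)^{o(1)}$.
\end{proof}

\subsection{Reduction to moment matching}

For a signed measure $\nu$ on profiles, define
\[
\|\nu\|_J=\sup_{S,x}\Big\|\int\N(\varphi(S)x,I_n)\,\nu(d\varphi)\Big\|,
\]
where $S$ ranges over symmetric matrices with spectrum in $J$, and $\|x\|\le2$. This is a seminorm. It does not change when $\nu$ is translated by a fixed profile, and it does not increase when all profiles are multiplied by a number in $[0,1]$.

For a signed measure $\pi$ on $\R$ and a profile $\phi$, let $\pi_\phi$ be the image of $\pi$ under $b\mapsto b\phi$. We say that $\pi$ \emph{annihilates degree $d$} if $\int b^i\,d\pi=0$ for $0\le i\le d$. The next lemma records two standard facts (cf.\ \cite{WY20}).

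\begin{lemma}\label{lem:match}
(a) Suppose that $\pi$ is supported on $[-M,M]$ and annihilates degree $D$, and that $\sup_J|\phi|\le t$. Then
\[
\|\pi_\phi\|_J^2\le\|\pi\|^2\sum_{i>D}\frac{(2Mt)^{2i}}{i!}.
\]

(b) Suppose that $\pi$ is supported on $[-1,1]$ and annihilates degree $k-1$, and let $M\ge2$. There is a signed measure $\tilde\pi$ on $[-M,M]$ such that $\pi-\tilde\pi$ annihilates degree $D$ and $\|\tilde\pi\|\le C_k\|\pi\|(D/M)^k$.
\end{lemma}

\begin{proof}
(a) Let $v=\phi(S)x$, so that $\|v\|\le2t$. The density of $\int\N(bv,I)\,\pi(db)$ with respect to $\N(0,I)$ has squared $L^2$ norm $\sum_i\|v\|^{2i}(\int b^i\,d\pi)^2/i!$. This dominates its squared $L^1$ norm.

(b) Let $P$ be a polynomial of degree at most $D$. Taylor's theorem and Bernstein's inequality for polynomials give
\[
\Big|\int P\,d\pi\Big|\le\|\pi\|\sup_{[-1,1]}|P^{(k)}|\le C_k\|\pi\|(D/M)^k\sup_{[-M,M]}|P|.
\]
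The Hahn--Banach and Riesz theorems now provide $\tilde\pi$.
\end{proof}

For odd $k$, fix a finitely supported signed measure $\pi^{(k)}$ on $[-1,1]$ that annihilates degree $k-1$ and satisfies $\|\pi^{(k)}\|=2$ and $\int b^k\,d\pi^{(k)}>0$. A normalized $k$th finite difference has these properties.

\begin{proposition}\label{prop:reduce}
Fix an odd $k$ and an admissible configuration. Let $\phi$ be a profile with $\phi(0)>0$, let $\nu'$ be a signed measure on profiles of total mass zero, and put $\nu=\pi^{(k)}_\phi-\nu'$. Suppose that $\nu$ is supported on $\{\|\varphi\|_*\le p^{1/10}\}$ and that, for some $B\ge1$,
\[
\|\nu\|_J=o(1/p),\qquad\|\nu'\|=o(1),\qquad\int\|\varphi\|_*^2\,d|\nu|\le B^2 .
\]
Then, for large $p$,
\[
\Risk(\Btwo)\ge\frac{c\,p_2\,\phi(0)}{pB}.
\]
Suppose in addition that $p_2\asymp p$, $B=O(1)$, $\phi(0)=1$, and $|\varphi(0)|\le1$ on the support of $\nu$. Then $\Risk(\Bsg)\ge c$, and every estimator $\hat m$ has worst-case risk $\E[1\wedge|\hat m-m_k(\beta)|]\ge c$ on $\Bsg$.
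\end{proposition}

\begin{proof}
\emph{The two priors.} The positive and negative parts of $\nu$ have the same mass, which is $1+o(1)$. Normalize them to probability measures, and multiply the profiles by $\theta=1/(10\sqrt\kappa B)$. Call the resulting laws $\Pi_+$ and $\Pi_-$. Put
\[
M_l=\max_\pm\E_{\Pi_\pm}w_l^2+p^{-1/4},\qquad 0\le l\le r.
\]
Under hypothesis $\pm$, draw profiles $\varphi_j=(w_{lj})_{0\le l\le r}$, $1\le j\le p_2$, independently from $\Pi_\pm$ and independently of $(Z,X)$. By Hoeffding's inequality, the event
\[
\mathcal E=\Big\{\sum_{j\ge1}w_{lj}^2\le pM_l\text{ for all }0\le l\le r\Big\}
\]
holds w.h.p. For $l\ge1$, let $w_{l0}=(pM_l-\sum_{j\ge1}w_{lj}^2)_+^{1/2}$. These extra weights make $\sum_{j\ge0}w_{lj}^2$ deterministic on $\mathcal E$. Define
\[
\beta=(\beta^{(1)},\beta^{(2)})=\sum_{j\ge1}w_{0j}\,(0,e_j)+\sum_{l\ge1}\sum_{j\ge0}w_{lj}v_{lj}.
\]
Then $\beta^{(2)}_j=\varphi_j(0)$. Given $Z$ and the profiles, the rows of $X$ are i.i.d.\ $\N(0,\Sigma)$. So, with $Y=X\beta/\sqrt p+\N(0,I_n)$, the pair $(X,Y)$ is a sample from \eqref{eq:model} under a prior on $(\Sigma,\beta)$.

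\medskip
\emph{The parameters lie in the class.} By admissibility, $\Sigma\succeq I/\kappa$ w.h.p. By Cauchy--Schwarz, w.h.p.,
\[
\|\beta\|^2\le(1+\|V\|^2)\,p\sum_{l\ge0}M_l\le\kappa p\,(\theta^2B^2+o(1))\le p/50 .
\]
The density \eqref{eq:joint} is invariant under rotating all $z_{lj}$ and all rows of $X_1$ by the same orthogonal matrix. Hence $\beta^{(1)}$ is spherically symmetric. It can be written as $\|\beta^{(1)}\|\,G/\|G\|$ with $G$ a standard Gaussian vector, and $\|\beta^{(1)}\|^2\le p_1/25$ w.h.p. The law of large numbers then gives $p_1^{-1}\sum_j\exp((\beta^{(1)}_j)^2)\le2$ w.h.p. Under the additional assumptions we also have $|\beta^{(2)}_j|\le1$, so $\beta\in\Bsg$ w.h.p.

\medskip
\emph{The hypotheses are indistinguishable.} Let $x_j=X_2e_j/\sqrt p$. Condition on $X$ and the profiles. On $\mathcal E$, formula \eqref{eq:resid} gives
\begin{equation}\label{eq:reduced}
Y\sim\N\Big(\sum_{j=1}^{p_2}\varphi_j(S)x_j,\ \ I+\sum_{l\ge1}M_l\lambda_lS(I+\lambda_lS)^{-1}\Big).
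\end{equation}
At a cost of $o(1)$ in total variation, we may use \eqref{eq:reduced} off $\mathcal E$ as well. The covariance in \eqref{eq:reduced} depends on neither the profiles nor the hypothesis, and $X$ has the same law under both hypotheses.

W.h.p., the spectrum of $S$ lies in $J$ and $\max_j\|x_j\|\le2$. For such $X$, change the law of $\varphi_j$ from $\Pi_+$ to $\Pi_-$ for one $j$ at a time, as in \cite[Theorem 6]{FSWW26}. The other summands and the noise in excess of $\N(0,I)$ are independent of $\varphi_j$. Each change therefore costs at most $\|\Pi_+-\Pi_-\|_J=o(1/p)$. The two laws of $(X,Y)$ are thus at total variation distance $o(1)$.

\medskip
\emph{The targets are separated.} Let $\epsilon=\theta\phi(0)$ and
\[
f(b)=\big((-1)\vee(b/\epsilon)\wedge1\big)^k.
\]
This function is odd, bounded by $1$, and $(k/\epsilon)$-Lipschitz. Given their magnitudes, the coordinates of $\beta^{(1)}$ have independent uniform signs. Hence, under hypothesis $\pm$,
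\[
\int f\,dg_\beta=\frac{p_2}p\,\E_{\Pi_\pm}f(\varphi(0))+O_P(p^{-1/2}).
\]
Since $\|\nu'\|=o(1)$, the two main terms differ by $(p_2/p)(\int b^k\,d\pi^{(k)}+o(1))$, which is much larger than $p^{-1/2}$. An estimator of $g_\beta$ with error at most $c\epsilon p_2/p$ would therefore identify the hypothesis, if $c$ is small. But every test errs with probability at least $1/2-o(1)$ under one of the hypotheses. This proves the Wasserstein bounds.

Under the additional assumptions, th
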